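\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\hat b}
\newcommand{\om}{\omega}
\newcommand{\oom}{\overline{\omega}}

\title{Teleworking in a city of arbitrary shape:\\ welfare and rents under a common CES technology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how a city responds when remote work becomes more productive, in the noise-free version of the model of Achdou, Carlier, Petit and Tonon. The shape of the city, the number of firms and the nonnegative commuting costs are arbitrary. Firms share one CES technology up to a scale factor. We prove that the equilibrium is unique for every housing share in $(0,1)$. When on-site and remote labour are substitutes, workers' utility is nonincreasing as long as some residents remain outside the firms, and increasing afterwards, with a sharp lower bound on its elasticity. In the same case, the rent in the periphery never falls and the largest ratio of an on-site wage to the remote wage never rises. If this ratio is below an explicit bound, the density in the periphery does not fall either. Examples show that neither the common technology nor the bound on the ratio can simply be dropped.
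\end{abstract}

\textbf{Keywords:} spatial equilibria, teleworking, comparative statics, semi-discrete optimal transport.

\smallskip

\textbf{MS Classification: 91B72, 90B85, 49Q22.}

\section{Introduction}

Most of what can be proved about the response of a city to a shock concerns a city with a single centre, following Wheaton \cite{Wheaton} and Fujita \cite{Fujita}. With several workplaces, each wage and each boundary between recruiting areas reacts to all the others. Equilibria can still be constructed in general geometries (see Carlier and Ekeland \cite{CE} and Lanzara and Santacesaria \cite{LS}), but the direction in which they move is usually found by simulation.

\smallskip

The literature on working from home is divided in the same way. Its effects on rents and wages have been derived in monocentric or linear cities by Kyriakopoulou and Picard \cite{KP}, Gokan et al.\ \cite{GKMT}, Duranton and Handbury \cite{DH}, Brueckner \cite{Brueckner} and Tsuboi \cite{Tsuboi}. Behrens et al.\ \cite{BKT} study its effect on efficiency, and Monte et al.\ \cite{MPR} show that externalities between commuters can create several equilibria. In calibrated models, Davis et al.\ \cite{DGG} simulate a rise in the productivity of remote work, and Delventhal et al.\ \cite{DKP} find that residents move outwards and that the periphery becomes more expensive relative to the core.

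Achdou, Carlier, Petit and Tonon \cite{ACPT} designed a model in order to study this question with any city shape and any commuting costs. They proved that equilibria exist, and that they are unique when the share $\theta$ of income spent outside housing is small. They then examined the effect of teleworking numerically, in two cities with three firms sharing a constant elasticity of substitution (CES) technology. This leaves open which of the observed effects follow from the model and which depend on the chosen geography.

\smallskip

We address this question for their model without noise in the choice of workplace, keeping the CES technology of their simulations and allowing each firm its own scale. Let $\beta$ be the degree of returns to scale, $\rho$ the CES exponent and $b$ the productivity of a teleworker. For all $\theta,\beta,\rho\in(0,1)$, the equilibrium is unique (Theorem \ref{th-uniq}). When $\rho\geq\beta$, that is, when the two kinds of labour are substitutes as in the simulations of \cite{ACPT}, the following holds in every city as $b$ grows (Theorems \ref{th-welfare} and \ref{th-rents}).
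\begin{itemize}
\item Workers' utility is nonincreasing until the last independent worker has been hired, and increasing from then on. In the second phase, its elasticity with respect to $b$ is at least $\theta\beta$ times the share of teleworkers. This bound is attained.
\item The rent in the periphery, where the teleworkers live, is nondecreasing. The largest ratio of an on-site wage to the remote wage is nonincreasing. If each commuting cost vanishes somewhere, so is the ratio of the highest rent to the lowest.
\item Once all wage ratios are at most $(1-\beta)/(\rho-\beta)$, the density in the periphery is nondecreasing.
\end{itemize}
When $\rho<\beta$, utility is nondecreasing throughout, and we make no claim about rents. To our knowledge, these effects had not been signed before for arbitrary workplaces and commuting costs. Strict comparisons persist under the logit noise of \cite{ACPT} if it is small enough. We also show that three stronger statements are false. Rents need not fall in the core. With large wage ratios, better teleworking can reduce both the number of teleworkers and the peripheral density. If firms differ in their ability to use teleworkers, it can lower utility even though everybody is employed.

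\smallskip

The proofs use two classical ideas. The first is to fix the utility level and let the population adjust \cite{Wheaton, Fujita}, which here leads to a convex problem. The second is that workers switch towards the jobs whose wages rise most, a monotonicity familiar from discrete choice and semi-discrete transport \cite{BGH, KMT}. The usual maximum principle is not enough, because workers compare \emph{differences} of wages while firms respond to \emph{ratios}. Our main tool is a sorting lemma, which turns information on firms ranked by the change in their wage into information on firms ranked by its level. The geometry then disappears from the estimates.

\smallskip

Section \ref{sec-model} describes the model. Section \ref{sec-var} contains the convex problem and the sorting lemma. Existence and uniqueness are proved in section \ref{sec-uniq}, and the comparative statics in section \ref{sec-cs}. The examples are in section \ref{sec-ex}. An elementary inequality and the case $\rho<\beta$ are treated in the appendix.

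\section{The model}\label{sec-model}

\subsection{Setting and assumptions}\label{assum}

We combine the teleworking model of \cite[section 4]{ACPT} with the noise-free choice rule of \cite[paragraph 3.3]{ACPT}. The city is a compact set $X\subset\R^d$ of positive Lebesgue measure. It contains a unit mass of identical workers and $N$ firms at fixed places. Commuting from $x$ to firm $i$ costs $c_i(x)$, where $c_i$ is continuous and nonnegative. A resident may also be an \emph{independent worker}, who stays at home and earns a given amount $w_0\geq0$. The parameters $\theta,\beta,\rho$ belong to $(0,1)$, and we set
\[
\alpha:=\frac{\theta}{1-\theta},\quad \eta:=\frac1{1-\beta},\quad \eps:=\frac1{1-\rho},\quad \gamma:=\eps-\eta,\quad K:=\alpha+\eta .
\]
Thus $\eta>1$, $\eps>1$, and $\gamma$ has the sign of $\rho-\beta$. The words increasing and decreasing are always meant in the strict sense.

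\smallskip

\textbf{Firms.} With $l$ commuters and $s$ teleworkers, firm $i$ produces
\begin{equation}\label{ces}
f_i(l,s)=A_i^{1-\beta}\big(l^\rho+(bs)^\rho\big)^{\beta/\rho},\qquad A_i>0,\quad b>0 .
\end{equation}
The parameter $B$ of \cite{ACPT} is $b^\rho$. Suppose that the firm pays $w$ on site and $v$ to teleworkers, and let $P:=(w^{1-\eps}+(v/b)^{1-\eps})^{1/(1-\eps)}$. Its maximal profit is $\pi_i(w,v)=(1-\beta)A_i(\beta/P)^{\eta-1}$ and its labour demands are
\begin{equation}\label{demands}
L_i=-\partial_w\pi_i=A_i\beta^\eta P^\gamma w^{-\eps},\qquad
S_i=-\partial_v\pi_i=A_i\beta^\eta P^\gamma b^{\eps-1}v^{-\eps}.
\end{equation}
They satisfy
\begin{equation}\label{composite}
\big(L_i^\rho+(bS_i)^\rho\big)^{1/\rho}=A_i(\beta/P)^\eta .
\end{equation}
The demand $L_i$ is nondecreasing in $v$ exactly when $\gamma\geq0$, and we then call the two kinds of labour \emph{substitutes}. The shares $\tau$ and $\kappa$ of teleworkers and commuters in the wage bill depend on wages only through $\om=w/v$:
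\begin{equation}\label{shares}
\tau(\om)+\kappa(\om)=1,\qquad \frac{\tau(\om)}{\kappa(\om)}=(b\om)^{\eps-1}.
\end{equation}
The function $\tau$ is increasing and is the same for all firms.

\smallskip

\textbf{Workers.} Every firm wants some teleworkers, and nobody works at home for less than the best offer. All firms therefore pay the same remote wage $v\geq w_0$. Given the on-site wages $w=(w_1,\dots,w_N)$, the revenue at $x$ is
\[
R(x):=\max\big\{v,\;w_1-c_1(x),\dots,w_N-c_N(x)\big\}.
\]
We label the options by $k=0,\dots,N$, option $0$ being to stay at home. The letters $i,j$ are reserved for firms. A \emph{choice rule} is a family of measurable functions $p_0,\dots,p_N\geq0$ with sum $1$, such that $p_k(x)>0$ only if option $k$ attains this maximum.

\smallskip

\textbf{Housing.} Land is supplied uniformly and belongs to absentee owners. Utility is Cobb-Douglas, with exponents $\theta$ on consumption and $1-\theta$ on surface. As in \cite[paragraph 2.1]{ACPT}, free mobility implies that the density $\mu$, the rent $Q$ and the common utility level $U$ are given, for some $\lambda>0$, by
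\begin{equation}\label{housing}
\mu=\lambda R^\alpha,\qquad Q=(1-\theta)\lambda R^{\alpha+1},\qquad U=\theta^\theta\lambda^{\theta-1}.
\end{equation}

\subsection{Equilibria}

Given a choice rule, we write
\[
l_k:=\int_Xp_k\,\mu,\qquad M:=\int_X\mu=\sum_{k=0}^Nl_k,\qquad s_i:=S_i(w_i,v),\qquad s:=\sum_{i=1}^Ns_i .
\]

\begin{defi}\label{def-eq}
An equilibrium is a triple $(w,v,\lambda)\in(0,+\infty)^{N+2}$ such that $M=1$ and, for some choice rule,
\begin{gather}
l_i=L_i(w_i,v),\qquad i=1,\dots,N,\label{eq-onsite}\\
v\geq w_0,\qquad l_0\geq s,\qquad (v-w_0)(l_0-s)=0 .\label{eq-home}
\end{gather}
\end{defi}

The mass of independent workers is $l_0-s$. Ties on sets of positive measure are allowed. We put $\om_i:=w_i/v$, $\tau_i:=\tau(\om_i)$ and $\kappa_i:=\kappa(\om_i)$. All the $l_k$ are positive, so every option is optimal somewhere. Together with the definition of the shares, this gives
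\begin{equation}\label{basic}
1\leq\om_i\leq1+\frac{\Vert c_i\Vert_\infty}{v},\qquad \tau_i\om_il_i=\kappa_is_i .
\end{equation}

We call $\{R=v\}$ the \emph{periphery}. It contains the homes of the teleworkers. Density and rent take their minimal values there, namely
\[
\mu_0:=\lambda v^\alpha,\qquad Q_0:=(1-\theta)\lambda v^{\alpha+1}.
\]
We also set $\oom:=\max_i\om_i$. If each $c_i$ vanishes somewhere, for instance at the location of the firm, then
\begin{equation}\label{ratios}
\frac{\max Q}{\min Q}=\oom^{\,\alpha+1},\qquad \frac{\max\mu}{\min\mu}=\oom^{\,\alpha}.
\end{equation}

\section{Open cities and their variations}\label{sec-var}

\subsection{A convex problem}

Let us fix $\lambda$, or equivalently $U$, and drop the condition $M=1$. We say that $(w,v)$ is an \emph{open equilibrium} if \eqref{eq-onsite} and \eqref{eq-home} hold for some choice rule. The open equilibrium for $w_0=0$ is called \emph{free}; it satisfies $l_0=s$. If $w_0>0$, we say that $(w,v)$ is a \emph{frozen equilibrium} if $v=w_0$ and \eqref{eq-onsite} holds.

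\begin{lem}\label{lem-open}
For all $\lambda,b>0$, there is exactly one open equilibrium and, if $w_0>0$, exactly one frozen equilibrium. In both cases, $w$, $v$ and $M$ are locally Lipschitz functions of $(\lambda,b)$.
\end{lem}

\begin{proof}
Consider on $(0,+\infty)^{N+1}$ the function
\[
J(w,v):=\frac1\lambda\sum_{i=1}^N\pi_i(w_i,v)+\frac1{\alpha+1}\int_XR^{\alpha+1}.
\]
The integrand is convex in $(w,v)$ and locally Lipschitz, uniformly in $x$. The subdifferential of such an integral is the set of integrals of measurable selections of subgradients \cite[Theorem 2.7.2]{Clarke}. Here these are the vectors $(\int_Xp_kR^\alpha)_k$, where $p$ is a choice rule. Hence open equilibria are the minimizers of $J$ on $\{v\geq w_0\}$, and frozen equilibria are its minimizers on $\{v=w_0\}$.

The Hessian of $\pi_i$ at $(w_i,v)$, evaluated in the direction $(w_iz,v\zeta)$, equals
\[
(w_iL_i+vS_i)\big[\eta(\kappa_iz+\tau_i\zeta)^2+\eps\kappa_i\tau_i(z-\zeta)^2\big].
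\]
The first term of $J$ is therefore strongly convex on compact boxes. Moreover $J\to+\infty$ when a wage tends to $0$ or to $+\infty$, locally uniformly in $(\lambda,b)$. So the minimizer exists, is unique, and stays in a compact box when $(\lambda,b)$ does. The parameters enter only through the first term, which is smooth. Subtracting the optimality conditions for two values of $(\lambda,b)$ and using strong convexity gives the Lipschitz bound for $(w,v)$. The bound for $M=\lambda\int_XR^\alpha$ follows.
\end{proof}

\subsection{Linearized conditions}

Let $t\mapsto(\lambda,b)$ be locally Lipschitz, and follow the open or the frozen equilibrium along this path. At almost every $t$, the functions $\lambda,b,w,v,M$ are differentiable, and then so are the $l_k$ and the $s_i$. We call the collection of their derivatives at such a time a \emph{variation}, and we set
\[
\delta:=-\frac{\dot\lambda}{\lambda},\quad \hb:=\frac{\dot b}{b},\quad u_0:=\frac{\dot v}{v},\quad u_i:=\frac{\dot w_i}{v},\quad z_i:=\frac{u_i}{\om_i},\quad \zeta:=u_0-\hb .
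\]
The $u_k$ are the wage changes that workers compare. The numbers $z_i$ and $\zeta$ are the growth rates of $w_i$ and $v/b$, to which firms respond. Utility grows at the rate $(1-\theta)\delta$. A linear change of time multiplies a variation by a constant.

Differentiating \eqref{demands}, we get
\begin{equation}\label{lin-demand}
\dot l_i=g_i-\eta l_iz_i,\qquad \dot s_i=-(\hb+\eta\zeta)s_i-\om_ig_i,\qquad g_i:=\gamma\tau_il_i(\zeta-z_i).
\end{equation}
On the supply side, let $a_k:=\alpha\int_X(v/R)\,p_k\,\mu$. Since $R=v$ where $p_0>0$ and $v\leq R\leq w_i$ where $p_i>0$, we have
\begin{equation}\label{bounds-a}
a_0=\alpha l_0,\qquad \frac{\alpha l_i}{\om_i}\leq a_i\leq\alpha l_i .
\end{equation}
The part of $\dot l_k$ that comes from changes of option, rather than changes of density, is
\begin{equation}\label{def-n}
n_k:=\dot l_k+\delta l_k-a_ku_k,\qquad k=0,\dots,N.
\end{equation}

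\begin{lem}\label{lem-flow}
For every variation and every nondecreasing $\varphi:\R\to\R$,
\begin{equation}\label{flow}
\sum_{k=0}^Nn_k\varphi(u_k)\geq0 .
\end{equation}
In particular, the sum of the $n_k$ is nonnegative over any set $\{u_k>r\}$ or $\{u_k\geq r\}$, and nonpositive over any set $\{u_k<r\}$ or $\{u_k\leq r\}$. Moreover,
\begin{equation}\label{M-supply}
\dot M=-\delta M+\sum_{k=0}^Na_ku_k .
\end{equation}
\end{lem}

\begin{proof}
Let $I:=\{k:u_k\geq r\}$, and let $\Delta_k$ be the increment of the wage of option $k$ between the times $t$ and $t'$. For $t'>t$ close to $t$, every increment in $I$ exceeds every increment outside $I$. Suppose that some $k\in I$ is optimal at $x$ at time $t$. Then at time $t'$ all the optimal options at $x$ lie in $I$, and $R(t',x)\geq R(t,x)+\Delta_k$. Hence
\[
\sum_{k\in I}l_k(t')\geq\lambda(t')\sum_{k\in I}\int_Xp_k(t,x)\big(R(t,x)+\Delta_k\big)^\alpha\,\mathrm dx ,
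\]
with equality at $t'=t$. Differentiating gives $\sum_In_k\geq0$. If $I$ contains all the options, the inequality also holds for $t'<t$ close to $t$. So $\sum_kn_k=0$, which is \eqref{M-supply}. Finally, on the finite set $\{u_0,\dots,u_N\}$, the function $\varphi$ is a constant plus a nonnegative combination of indicators of half-lines $[r,+\infty)$.
\end{proof}

The geometry enters the estimates below only through \eqref{bounds-a} and \eqref{flow}.

\subsection{A sorting lemma}

Inequality \eqref{flow} has weights that are monotone in $u_i$, whereas \eqref{lin-demand} produces weights that are monotone in $\om_i$. The next lemma passes from the former to the latter.

\begin{lem}\label{lem-sort}
Consider a variation. Let $\psi:[1,+\infty)\to\R_+$ be nondecreasing, let $h:[1,+\infty)\to\R$, and let $q_1,\dots,q_N$ satisfy $q_i\,(h(\om_i)-u_i)\geq0$.
\begin{enumerate}
\item[(a)] If $h$ is increasing, $r\geq u_0$, and $q_i\geq n_i$ whenever $u_i>r$, then
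\[\sum_{i:\,u_i>r}q_i\psi(\om_i)\geq0.\]
\item[(b)] If $h$ is decreasing, $r\leq u_0$, and $q_i\leq n_i$ whenever $u_i<r$, then
\[\sum_{i:\,u_i<r}q_i\psi(\om_i)\leq0.\]
\end{enumerate}
\end{lem}

\begin{proof}
In case (a), there is a nondecreasing $\varphi:\R\to\R_+$ with $\varphi(h(\om_i))=\psi(\om_i)$ for all $i$. The sign condition on $q_i$ gives $q_i\varphi(h(\om_i))\geq q_i\varphi(u_i)$. Therefore
\[
\sum_{u_i>r}q_i\psi(\om_i)\geq\sum_{u_i>r}q_i\varphi(u_i)\geq\sum_{u_i>r}n_i\varphi(u_i)\geq0 .
\]
The last inequality is \eqref{flow} for $\varphi\mathbf 1_{(r,+\infty)}$, which is nondecreasing and vanishes at $u_0$. Case (b) follows by changing the signs of $u,n,q,h,r$, which preserves \eqref{flow}.
\end{proof}

\section{Existence and uniqueness}\label{sec-uniq}

\subsection{Three estimates for substitutes}\label{par-est}

In this paragraph $\gamma\geq0$, and we consider a variation of the free equilibrium with
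\begin{equation}\label{cone}
\delta\geq0,\qquad\hb\geq0,\qquad\delta+\hb>0 .
\end{equation}
Since $l_0=s$, summing \eqref{lin-demand} gives a second expression for $\dot M$:
\begin{equation}\label{M-demand}
\dot M=(\eta-1)\hb s-\eta\Big(su_0+\sum_il_iz_i\Big)-\sum_i(\om_i-1)g_i .
\end{equation}
The last sum is the source of the difficulty. At constant output, a firm replaces one commuter by $\om_i$ teleworkers, so a rise in its on-site wage can \emph{raise} its headcount.

\begin{lem}\label{lem-sign}
We have $u_0>0$. If $\gamma\zeta\geq0$, then $u_i\geq0$ for all $i$.
\end{lem}

\begin{proof}
By \eqref{lin-demand} and \eqref{def-n},
\begin{equation}\label{ni}
n_i=g_i-\eta l_iz_i+\delta l_i-a_iu_i .
\end{equation}
Suppose first that $u_0\geq0$ and $\gamma\zeta\geq0$. The set $\{u_k<0\}$ contains only firms, and $n_i>0$ for each of them. By Lemma \ref{lem-flow} this set is empty.

It remains to rule out $u_0\leq0$. In that case $\zeta\leq u_0\leq0$ and
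\[
n_0=\big((\eta-1)\hb+\delta-Ku_0\big)s-\sum_i\om_ig_i>-\sum_i\om_ig_i .
\]
If $u_i\leq u_0$, then $n_i\geq g_i$. If $u_i\geq u_0$, then $z_i\geq u_0/\om_i\geq\zeta$, so $g_i\leq0$. Lemma \ref{lem-flow} on $\{u_k\leq u_0\}$ thus yields
\[
0\geq n_0+\sum_{u_i\leq u_0}n_i>-\sum_i(\om_i-1)g_i .
\]
We show that, on the contrary, $\sum_i(\om_i-1)g_i\leq0$. If $\zeta=0$, then $u_0=0$, so all the $u_i$ are nonnegative by the first paragraph and all the $g_i$ are nonpositive. If $\zeta<0$, the terms with $u_i\geq u_0$ are nonpositive. So is the sum of the others, by Lemma \ref{lem-sort}(b) with $q_i=g_i$, $h(\om)=\zeta\om$, $r=u_0$ and $\psi(\om)=\om-1$.
\end{proof}

The second estimate will control welfare.

\begin{lem}\label{lem-welfare}
If $\hb=1$ and $\dot M\leq0$, then $\delta M\geq\alpha\beta s$.
\end{lem}

\begin{proof}
If $\zeta\geq0$, then $u_0\geq1$ and all the $u_i$ are nonnegative, so \eqref{M-supply} gives $\delta M\geq\alpha s$.

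Let $\zeta<0$. Add $\eta$ times \eqref{M-supply} to $\alpha$ times \eqref{M-demand}. Since $\eta-1=\eta\beta$, we get
\begin{equation}\label{identity}
K\dot M=\eta(\alpha\beta s-\delta M)+\sum_i\big[\eta(a_i\om_i-\alpha l_i)z_i-\alpha(\om_i-1)g_i\big].
\end{equation}
By \eqref{bounds-a}, $0\leq a_i\om_i-\alpha l_i\leq\alpha l_i(\om_i-1)$. The $i$th term of the sum is therefore at least $-\alpha(\om_i-1)q_i$, where
\[
q_i:=g_i-\eta l_i\min(z_i,0).
\]
It suffices to show that $\sum_i(\om_i-1)q_i\leq0$. If $\gamma=0$, all the $q_i$ vanish by Lemma \ref{lem-sign}. If $\gamma>0$, then $q_i$ is a decreasing function of $z_i$, which vanishes when $u_i=h(\om_i)$, where
\[
h(\om):=\zeta\om\,\frac{\gamma\tau(\om)}{\eta+\gamma\tau(\om)} .
\]
The function $h$ is negative and decreasing. We have $q_i\leq0$ when $u_i\geq0$, and $q_i\leq n_i$ when $u_i<0$ by \eqref{ni}. Lemma \ref{lem-sort}(b) with $r=0$ and $\psi(\om)=\om-1$ concludes the proof.
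\end{proof}

The third estimate will give both uniqueness and the behaviour of rents. Let
\[
H:=\{i:u_i>u_0\},\qquad m:=\delta-\alpha u_0 ,
\]
so that the peripheral density $\mu_0$ grows at the rate $-m$. We first record three facts. For $i\in H$ we have $u_i>0$, so \eqref{ni} and \eqref{bounds-a} give
\begin{equation}\label{n-upper}
n_i\leq l_i(\gamma\tau_i+K)(Z-z_i)\qquad\text{for every }Z\geq\max(\zeta,\delta/K).
\end{equation}
Next, take such a $Z>0$ and a nondecreasing $\psi\geq0$. We apply Lemma \ref{lem-sort}(a) to the right-hand side of \eqref{n-upper}, with $h(\om)=Z\om$, $r=u_0$ and the nondecreasing weight $\psi\gamma\tau/(\gamma\tau+K)$. This gives
\begin{equation}\label{sorted}
\sum_{i\in H}\gamma\tau_il_i(Z-z_i)\psi(\om_i)\geq0 .
\end{equation}
Finally, $a_ku_k\leq\alpha l_ku_0$ when $u_k\leq u_0$. By Lemma \ref{lem-flow}, the sum of the $\dot l_k$ over $\{u_k\leq u_0\}$ is then at most $-m$ times the sum of the $l_k$ over this set. Hence
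\begin{equation}\label{low}
\dot M\leq\sum_{i\in H}\dot l_i-ms\qquad\text{if }m\geq0 .
\end{equation}

We also need a property of the shares \eqref{shares}, proved in Appendix A. There is a number $\chi\in(0,1]$ such that, for all $\om\geq1$,
\begin{align}
\gamma\tau(\om)(\om-1)(1-\chi\om)&\leq1,\label{chi-a}\\
\gamma\kappa(\om)(\chi\om-1)&\leq(1-\chi)\om .\label{chi-b}
\end{align}
By \eqref{basic}, the second inequality implies
\begin{equation}\label{chi-c}
\gamma\tau_il_i(\chi\om_i-1)_+\leq(1-\chi)s_i .
\end{equation}

\begin{lem}\label{lem-key}
If $\delta\geq(\alpha+1)u_0$, then $\dot M<0$.
\end{lem}

\begin{proof}
The assumption and Lemma \ref{lem-sign} give $m\geq u_0>0$.

\textbf{Step 1: the case $\zeta\leq\chi u_0$.} For $i\in H$ we have $z_i>u_0/\om_i>0$. By \eqref{lin-demand} and \eqref{chi-c},
\[
\dot l_i\leq g_i\leq\gamma\tau_il_i(\chi\om_i-1)\frac{u_0}{\om_i}\leq(1-\chi)ms_i .
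\]
So \eqref{low} gives $\dot M\leq-\chi ms<0$.

\smallskip

\textbf{Step 2: the case $\zeta>\chi u_0$.} Now $\zeta>0$, so all the $z_i$ are nonnegative and $\nu:=\hb+\eta\zeta$ is positive. We average the identity $\dot M=\sum_i(\dot l_i+\dot s_i)$ and the inequality \eqref{low}, with weights $\chi$ and $1-\chi$:
\begin{equation}\label{average}
\dot M\leq\chi\sum_{i\notin H}(\dot l_i+\dot s_i)+\sum_{i\in H}(\dot l_i+\chi\dot s_i)-(1-\chi)ms .
\end{equation}
If $i\notin H$, then $\zeta\geq\chi u_i=\chi\om_iz_i$. By \eqref{chi-a},
\begin{align*}
\dot l_i+\dot s_i&=-\nu s_i-\eta l_iz_i+\gamma\tau_il_i(\om_i-1)(z_i-\zeta)\\
&\leq-\nu s_i-\eta l_iz_i+\gamma\tau_i(\om_i-1)(1-\chi\om_i)l_iz_i\leq-\nu s_i .
\end{align*}
If $i\in H$, then
\[
\dot l_i+\chi\dot s_i=-\chi\nu s_i-\eta l_iz_i+(1-\chi\om_i)\gamma\tau_il_i(\zeta-z_i).
\]
When $\chi\om_i\leq1$, we use $\zeta\leq u_0<\om_iz_i$ and \eqref{chi-a} to bound the last term by $l_iz_i\leq\eta l_iz_i$. When $\chi\om_i>1$, we use $\zeta>0$ to bound it by $(\chi\om_i-1)\gamma\tau_il_iz_i$. Thus \eqref{average} becomes
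\[
\dot M\leq-\chi\nu s+\sum_{i\in H}\gamma\tau_il_iz_i(\chi\om_i-1)_+-(1-\chi)ms .
\]
We have $\zeta\leq u_0\leq m$ and $\delta=m+\alpha u_0\leq Km$. We may therefore take $Z=m$ in \eqref{sorted}, with $\psi(\om)=(\chi\om-1)_+$. Together with \eqref{chi-c}, this bounds the sum over $H$ by $(1-\chi)ms$. Hence $\dot M\leq-\chi\nu s<0$.
\end{proof}

\subsection{Uniqueness for all values of the parameters}

From now on, $\gamma$ may have either sign unless otherwise stated.

\begin{prop}\label{prop-free}
In the free equilibrium, $M$ is increasing in $\lambda$ and in $b$, while $v$ is decreasing in $\lambda$ and increasing in $b$. Every variation of it with $\hb=0$ and $\delta>0$ has $\dot M<0$.
\end{prop}

\begin{proof}
The functions $M$ and $v$ are locally Lipschitz. It is therefore enough to prove that a variation satisfying \eqref{cone} has
\begin{equation}\label{three}
u_0>0,\qquad \dot M<0\ \text{ if }\hb=0,\qquad \dot M>0\ \text{ if }\delta=0 .
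\end{equation}
The case $\gamma<0$ is in Appendix B. Let $\gamma\geq0$. The first and third claims follow from Lemmas \ref{lem-sign} and \ref{lem-welfare}.

If $\hb=0$, then $\zeta=u_0>0$ and all the $z_i$ are nonnegative. By Lemma \ref{lem-key}, we may assume that $\delta<(\alpha+1)u_0\leq K\zeta$. Then \eqref{sorted} with $Z=\zeta$ and $\psi(\om)=\om-1$ gives $\sum_H(\om_i-1)g_i\geq0$. For $i\notin H$ we have $z_i\leq u_i\leq\zeta$, so $g_i\geq0$. By \eqref{M-demand}, $\dot M\leq-\eta su_0<0$.
\end{proof}

\begin{lem}\label{lem-frozen}
A variation of the open or frozen equilibrium with $u_0=\hb=0$ and $\delta>0$ has $\dot M<0$. In the frozen equilibrium, $M$ is increasing in $\lambda$ and each $w_i$ is nonincreasing in $\lambda$. Moreover, $M$ and the $w_i$ are nonincreasing in $b$ if $\gamma\geq0$, and nondecreasing in $b$ if $\gamma\leq0$.
\end{lem}

\begin{proof}
When $u_0=0$, we have
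\[
\dot l_i=-(\eta+\gamma\tau_i)l_iz_i-\gamma\tau_il_i\hb,\qquad \eta+\gamma\tau_i=\eps\tau_i+\eta\kappa_i>0 .
\]
Let $\hb=0$ and $\delta>0$. Then $n_i>0$ whenever $u_i<0$, so all the $u_i$ are nonnegative by Lemma \ref{lem-flow}. By the same lemma, the sum of the $\dot l_k$ over $\{u_k\leq0\}$ is at most $-\delta$ times the sum of the $l_k$ over this set. The other firms have $\dot l_i<0$. Hence $\dot M<0$.

Let $\hb=1$ and $\delta=0$. If $\gamma\geq0$, then $n_i<0$ whenever $u_i>0$, so all the $u_i$ are nonpositive. If $\gamma\leq0$, they are nonnegative for the symmetric reason. The sign of $\dot M$ follows from \eqref{M-supply}.
\end{proof}

\begin{thm}\label{th-uniq}
Under the assumptions of paragraph \ref{assum}, for all $\theta,\beta,\rho\in(0,1)$, $b>0$ and $w_0\geq0$, there is exactly one equilibrium in the sense of Definition \ref{def-eq}.
\end{thm}

\begin{proof}
We must show that the population $M(\lambda)$ of the open equilibrium takes the value $1$ exactly once.

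\textbf{Step 1: monotonicity.} Consider a variation with $\hb=0$ and $\delta=1$. If $v>w_0$, the open equilibrium coincides locally with the free one, and $\dot M<0$ by Proposition \ref{prop-free}. If $v=w_0$, then $v$ is at its minimum, so $u_0=0$ and $\dot M<0$ by Lemma \ref{lem-frozen}. Hence $M$ is increasing in $\lambda$.

\smallskip

\textbf{Step 2: the value $1$ is reached.} If $M(\lambda)\leq1$, all labour demands are at most $1$. By \eqref{composite}, $P$ and hence $v\geq bP$ have a positive lower bound independent of $\lambda$. Since $M\geq\lambda|X|v^\alpha$, this is impossible for large $\lambda$.

Suppose that $M(\lambda)\geq1$ along a sequence $\lambda\to0$. Then $\max R\to+\infty$, so all wages tend to $+\infty$ by \eqref{basic}. Eventually $v>w_0$, and then $M=\sum_i(L_i+S_i)$. This tends to $0$ by \eqref{composite}, a contradiction. We conclude by the continuity of $M$.
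\end{proof}

The proof also shows that the equilibrium can be computed by bisection on $\lambda$, each step being the minimization of the convex function $J$.

\section{Comparative statics}\label{sec-cs}

All equilibrium quantities are now viewed as functions of $b>0$.

\subsection{Welfare}

\begin{thm}\label{th-welfare}
Under the assumptions of paragraph \ref{assum}, there is $b^*\in[0,+\infty)$ such that independent workers have positive mass if and only if $b<b^*$. Moreover:
\begin{enumerate}
\item[(i)] For $b\leq b^*$, we have $v=w_0$. The utility $U$ is nonincreasing there if $\rho\geq\beta$, and nondecreasing if $\rho\leq\beta$. The monotonicity is strict if $\rho\neq\beta$ and the level sets of the $c_i$ are Lebesgue-negligible.
\item[(ii)] For $b\geq b^*$, both $v$ and $U$ are increasing, and $v\to+\infty$ as $b\to+\infty$.
\item[(iii)] If $\rho\geq\beta$ and $b^*\leq b_1<b_2$, with $b_1>0$, then
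\begin{equation}\label{gain}
\log\frac{U(b_2)}{U(b_1)}\geq\theta\beta\int_{b_1}^{b_2}s(b)\,\frac{\mathrm db}{b}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: the threshold.} Let $\lambda^\circ(b)$ and $v^\circ(b)$ refer to the equilibrium for $w_0=0$. By Proposition \ref{prop-free}, $\lambda^\circ$ is continuous and decreasing, and so $v^\circ$ is continuous and increasing. For $b\geq1$ we have $w_i\geq v/b$, so $bP/v$ lies between two positive constants. By \eqref{demands}, $1\geq s_1\geq Cb^{\eta-1}(v^\circ)^{-\eta}$ for some $C>0$. Hence $v^\circ\to+\infty$, and
\[
b^*:=\inf\{b>0:v^\circ(b)\geq w_0\}
\]
is finite. For $b\geq b^*$, the equilibrium for $w_0=0$ satisfies \eqref{eq-home}, so it is the equilibrium. This proves (ii). For $b<b^*$, an equilibrium with $l_0=s$ would have $v=v^\circ(b)<w_0$. So $l_0>s$ and $v=w_0$. If $b^*>0$, then $v^\circ(b^*)=w_0$ by continuity.

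\smallskip

\textbf{Step 2: below the threshold.} For $b\leq b^*$, the equilibrium is the frozen equilibrium with $M=1$. By Lemma \ref{lem-frozen}, $\lambda$ is nondecreasing in $b$ if $\gamma\geq0$ and nonincreasing if $\gamma\leq0$. This gives the monotonicity of $U$.

Suppose that $\lambda$ takes the same value at $b_1<b_2\leq b^*$. By Lemma \ref{lem-frozen}, the two wage vectors are ordered, and so are the two revenues. They have the same $\int_XR^\alpha$, so the revenues agree almost everywhere. The wages then agree too: if firm $i$ paid less in one equilibrium, the revenue would be lower on the set where it recruits in that equilibrium. If the level sets of the $c_i$ are negligible, then $\sum_il_i=\int_{\{R>w_0\}}\mu$ is also the same at $b_1$ and $b_2$. But if $\gamma\neq0$, the demands $L_i$ at fixed wages are strictly monotone in $b$, all in the same direction. This contradiction proves (i).

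\smallskip

\textbf{Step 3: above the threshold.} We parametrize the equilibria with $b>b^*$ by $t:=\log b-\log\lambda^\circ(b)$. The functions $\log b$ and $-\log\lambda$ are increasing in $t$ and their sum is $t$, so they are Lipschitz. At almost every $t$ we thus obtain a variation of the free equilibrium with \eqref{cone}, $M=1$ and $\dot M=0$. By Proposition \ref{prop-free}, $\hb>0$. If $\gamma\geq0$, Lemma \ref{lem-welfare} gives $\delta\geq\alpha\beta s\hb$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\log U=(1-\theta)\delta\geq\theta\beta s\,\frac{\mathrm d}{\mathrm dt}\log b ,
\]
and \eqref{gain} follows by integration.
\end{proof}

In any city, each positive value of $b^*$ is obtained for a suitable $w_0$, namely $w_0=v^\circ(b^*)$. If $b^*>0$, $\rho>\beta$ and the level sets are negligible, utility is therefore V-shaped: it reaches its minimum exactly when independent workers disappear. Until then the remote wage is held at $w_0$, and better teleworkers only lower the demand for commuters.

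\subsection{Rents and population}

\begin{thm}\label{th-rents}
In addition to the assumptions of paragraph \ref{assum}, suppose that $\rho\geq\beta$.
\begin{enumerate}
\item[(i)] The peripheral rent $Q_0$ is nondecreasing on $(0,+\infty)$ and increasing for $b\geq b^*$.
\item[(ii)] The ratio $\oom$ is nonincreasing on $(0,+\infty)$. For $b\geq b^*$, it is decreasing as long as $\oom>1$.
\item[(iii)] The peripheral density $\mu_0$ is nondecreasing for $b\leq b^*$. If
\begin{equation}\label{premium}
(\rho-\beta)\,\oom\leq1-\beta
\end{equation}
holds at some $b_1\geq b^*$, then on $[b_1,+\infty)$ the density $\mu_0$ is nondecreasing and the number $s$ of teleworkers is increasing.
\end{enumerate}
\end{thm}

\begin{proof}
For $b\leq b^*$, $v$ is constant and $\lambda$ is nondecreasing. By Lemma \ref{lem-frozen}, each $w_i$ is then nonincreasing. This proves all the claims on that interval. For $b>b^*$, we use the Lipschitz parametrization of Step 3 above. At almost every time we have a variation with $\dot M=0$ and $\delta>0$, which we rescale so that $\hb=1$.

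\smallskip

\textbf{Step 1: the peripheral rent.} Lemma \ref{lem-key} forces $\delta<(\alpha+1)u_0$. This says that $\dot Q_0>0$.

\smallskip

\textbf{Step 2: the largest wage ratio.} We may restrict ourselves to times at which $\oom$ is differentiable. Its growth rate is then $z_i-u_0$ for any $i$ with $\om_i=\oom$. If $\oom=1$, this rate is zero, because $\oom\geq1$ at all times. Let $\oom>1$. It is enough to show that $\overline u:=\max_ku_k<\oom u_0$. This is clear if $\overline u=u_0$, since $u_0>0$.

Otherwise, Lemma \ref{lem-flow} on $\{u_k\geq\overline u\}$ provides a firm $j\in H$ with $u_j=\overline u$ and $n_j\geq0$. By \eqref{n-upper}, $z_j\leq\max(\zeta,\delta/K)$. Now $\zeta=u_0-1$, and $\delta/K<u_0$ by Step 1. Hence $\overline u=\om_jz_j<\oom u_0$.

\smallskip

\textbf{Step 3: the population.} Condition \eqref{premium} is equivalent to $\gamma(\oom-1)\leq\eta$. By Step 2, it holds for all $b\geq b_1$. If we had $\zeta\geq0$, all the $z_i$ would be nonnegative by Lemma \ref{lem-sign}, and \eqref{lin-demand} would give
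\[
\dot l_i+\dot s_i\leq-s_i+\big(\gamma\tau_i(\om_i-1)-\eta\big)l_iz_i<0
\]
for every $i$. This contradicts $\dot M=0$. So $\zeta<0$, and $\dot l_i<0$ whenever $u_i>0$. Then \eqref{low} excludes $m>0$, which means that $\dot\mu_0\geq0$. Finally, Lemma \ref{lem-flow} gives $\sum_{u_i\leq0}\dot l_i\leq-\delta\sum_{u_i\leq0}l_i$. Hence $\dot s=-\sum_i\dot l_i>0$.
\end{proof}

Since $Q\geq Q_0$ everywhere, part (i) applies to fixed locations: the rent at a point that is in the periphery for one value of $b$ is at least as high for every larger value. When \eqref{ratios} holds, part (ii) says that the ratio of highest to lowest rent and the ratio of highest to lowest density are nonincreasing.

By \eqref{basic}, condition \eqref{premium} holds in every city for large $b$. It holds for all $b$ if $(\rho-\beta)\max_i\Vert c_i\Vert_\infty\leq(1-\rho)w_0$. For the values $\beta=0.7$ and $\rho=0.9$ used in \cite{ACPT}, it asks that no on-site wage exceed the remote wage by more than one half.

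\subsection{The case of small noise}

In \cite[section 4]{ACPT}, $w_0>0$, each firm has its own remote wage $v_i$, and the revenue is
\[
R_\sigma:=\sigma\log\Big(e^{w_0/\sigma}+\sum_ie^{(w_i-c_i)/\sigma}+\sum_ie^{v_i/\sigma}\Big),\qquad\sigma>0 .
\]
Workers choose each of the $2N+1$ options with probability proportional to the corresponding exponential. An equilibrium clears the $2N$ labour markets, with a density of mass one given by \eqref{housing}.

\begin{prop}\label{prop-noise}
Make the assumptions of paragraph \ref{assum} with $w_0>0$, and fix $b$. For each $\sigma$, take any equilibrium of the model with noise. As $\sigma\to0$, its wages, utility and employment levels converge to those of the equilibrium of Theorem \ref{th-uniq}, and its density and rent converge uniformly.
\end{prop}

\begin{proof}
By \cite[Appendix B]{ACPT}, for $\sigma\leq1$ all wages stay in a compact subset of $(0,+\infty)$. Along a subsequence, the wages converge and the choice probabilities converge weakly-$*$ in $L^\infty(X)$. Denote the limiting wages again by $w_i$ and $v_i$, and let $v:=\max(w_0,v_1,\dots,v_N)$. The revenues converge uniformly to $R$, and the limiting probabilities vanish on options that are not optimal. The market clearing conditions pass to the limit. Each remote demand is positive, so $v_i=v$ for all $i$. If $v>w_0$, the limiting mass of independent workers is zero. The limit is thus an equilibrium in the sense of Definition \ref{def-eq}, and there is only one.
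\end{proof}

Consequently, any strict inequality that Theorems \ref{th-welfare} and \ref{th-rents} give between two fixed values of $b$ holds for all equilibria with small enough noise. We do not have an explicit bound on $\sigma$.

\section{Examples}\label{sec-ex}

In this section $w_0=0$, so that $b^*=0$.

\subsection{Free commuting}

Let all the $c_i$ vanish. Then $\om_i=1$ and $a_i=\alpha l_i$. The identity \eqref{identity} holds whatever the sign of $\zeta$, and it gives $\delta=\alpha\beta s$. So \eqref{gain} is an equality and its constant is optimal. The rent is uniform, so by Theorem \ref{th-rents}(i) it increases everywhere. A fall of the average rent or of the rent in the core, as found in \cite{DKP}, is therefore not a general prediction of this model.

\smallskip

In the next two examples we take the values $\theta=\beta=0.7$ and $\rho=0.9$ of \cite{ACPT}. Then $\alpha=7/3$, $\eta=10/3$, $\eps=10$ and $\gamma=20/3$. The city is a union of disjoint compact intervals $X_k$, on each of which the costs are constant. Costs that are not specified are prohibitive, so the residents of $X_0$ are teleworkers. We prescribe a state with $v=\lambda=1$ that depends on a large number $T$, and choose $b$ so that $\tau_1=1/10$. The $A_i$ and the lengths of the intervals are then chosen to make this state an equilibrium.

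Near this state, a smooth system of equations determines a branch of equilibria. We check that its linearization with $\hb=1$ has a nonsingular limit as $T\to+\infty$. For large $T$ the implicit function theorem then applies, and the derivatives along the branch tend to the solution of the limit system.

\subsection{Large wage ratios can reverse the move to the periphery}

There are two firms with the technology \eqref{ces}, and firm $i$ recruits its commuters on $X_i$. Let
\[
w_1=T,\qquad w_2=T^{19/20},\qquad s_2=T^{-1/40},
\]
with $c_1=0$ on $X_1$ and $c_2=w_2-2$ on $X_2$. We choose $s_1$ so that $M=1$. By \eqref{shares} and \eqref{basic}, $\tau_2\to0$, $\tau_2\om_2\sim T^{1/2}/9$, $l_1=O(1/T)$, $l_2\to0$ and $s_1\to1$. The linearized equations are $n_0=n_1=n_2=0$ and $\dot M=0$. Divide $n_k$ by $l_k$ and take $(u_0,z_1,u_2,\delta)$ as unknowns, with $\zeta=u_0-1$. The limit system is equivalent to
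\[
\delta=\alpha u_0,\qquad u_2=2u_0,\qquad \tfrac23(\zeta-z_1)=Kz_1-\delta,\qquad 6(z_1-\zeta)=1+\eta\zeta .
\]
It has a unique solution, for which $\zeta=69/370>0$. Since $u_2$ is bounded and $\tau_2\om_2\to+\infty$,
\[
\dot l_2=\frac{l_2}{\om_2}\big(\gamma\tau_2\om_2\zeta-(\eta+\gamma\tau_2)u_2\big)\sim\gamma\zeta\,\frac{s_2}{\om_2}=\gamma\zeta\,T^{-39/40}.
\]
On the other hand, $\dot l_1=O(1/T)$. For large $T$, we get $\dot s=-\dot l_1-\dot l_2<0$, and $\mu_0=s/|X_0|$ decreases too. So Theorem \ref{th-rents}(iii) is false without some bound on $\oom$. We do not claim that \eqref{premium} is the best one.

\subsection{Different technologies can reverse the welfare gain}

Now firm $1$ has the technology \eqref{ces}, while firm $2$ cannot use teleworkers and produces $A_2^{1-\beta}l^\beta$. Both recruit on $X_1$. Let
\[
w_1=1+1/T,\qquad w_2=T^2,\qquad s=1/T,\qquad l_2=1-s-l_1,
\]
with $c_1=0$ and $c_2=w_2-w_1$ on $X_1$. The residents of $X_1$ must remain indifferent between the two firms, so $u_2=u_1$. We linearize the remote labour market, the total population and the total labour demand:
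\[
\frac{\dot s}{s}=\alpha u_0-\delta,\qquad \delta=\alpha\big(su_0+(1-s)z_1\big),\qquad \frac{\dot l_1+\dot s}{s}=\frac{\eta l_2u_1}{sw_2}.
\]
Since $l_1/s\to9$, the limit system is
\[
\eta-1-\eta u_0+6(1-u_0+z_1)=\alpha u_0-\delta,\qquad\delta=\alpha z_1,\qquad 9z_1+u_0=\beta .
\]
Its unique solution has $z_1=-1/680$, so $\delta<0$. For large $T$, utility thus decreases with $b$ along a branch of equilibria without independent workers. Hence Theorem \ref{th-welfare}(ii) does not extend to firms that differ in their ability to use remote work.

\section*{Appendix}

\subsection*{A. Proof of \eqref{chi-a} and \eqref{chi-b}}

Let $\gamma\geq0$ and
\[
F(\om):=\frac{1+\gamma\kappa(\om)/\om}{1+\gamma\kappa(\om)},\qquad \chi:=\inf_{\om\geq1}F(\om)\in\Big[\frac1{1+\gamma},1\Big].
\]
Inequality \eqref{chi-b} is a rearrangement of $\chi\leq F(\om)$. To obtain \eqref{chi-a}, it suffices to prove it with $F(\om')$ in place of $\chi$, for every $\om'\geq1$. Write $\tau:=\tau(\om)$, $\kappa':=\kappa(\om')$ and $y:=\om/\om'$. Then
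\[
1-F(\om')\om=\frac{\gamma\kappa'(1-y)-(\om-1)}{1+\gamma\kappa'} ,
\]
which is nonpositive if $y\geq1$. Let $y<1$. Using $t(C-t)\leq C^2/4$ with $t=\om-1$, we get
\[
\gamma\tau(\om-1)\big(1-F(\om')\om\big)\leq\frac{\gamma\tau\,(\gamma\kappa')^2(1-y)^2}{4(1+\gamma\kappa')}\leq\frac{\gamma^2}{4}\,\tau\kappa'(1-y)^2 .
\]
Put $p:=(\eps-1)/2$. By \eqref{shares}, $\tau\kappa'\leq(b\om)^{\eps-1}(b\om')^{1-\eps}=y^{2p}$. Also $\gamma\leq2p$, since $\eta>1$. The right-hand side is thus at most $(p\,y^p(1-y))^2$. This is less than $1$, because $y^p(1-y)\leq1/(p+1)$ on $[0,1]$.

\subsection*{B. Proof of \eqref{three} when $\rho<\beta$}

Let $\gamma<0$, and consider a variation of the free equilibrium satisfying \eqref{cone}. Define
\[
e(\om):=\eta+\gamma\tau(\om)=\eps\tau(\om)+\eta\kappa(\om),\qquad \xi(\om):=\frac{|\gamma|\,\tau(\om)\,\om}{e(\om)} .
\]
The function $e$ is decreasing with values in $[\eps,\eta]$, and $\xi$ is positive and increasing. With $e_i:=e(\om_i)$ and $\xi_i:=\xi(\om_i)$, equations \eqref{lin-demand} can be rewritten as
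\begin{equation}\label{lin-compl}
\dot l_i=-\frac{e_il_i}{\om_i}(u_i+\xi_i\zeta),\qquad \dot s_i=-\Big(\hb+\frac{\eps\eta}{e_i}\zeta\Big)s_i+\xi_i\dot l_i .\tag{B.1}
\end{equation}
By \eqref{basic}, $\xi_il_i=|\gamma|\kappa_is_i/e_i<s_i$.

\smallskip

\textbf{Step 1: $u_0>0$.} Suppose that $u_0\leq0$, so that $\zeta\leq-\hb$. The number $q_i:=\dot l_i+\delta l_i=n_i+a_iu_i$ has the sign of $h(\om_i)-u_i$, where
\[
h(\om):=-\zeta\xi(\om)+\frac{\delta\om}{e(\om)} .
\]
By \eqref{cone}, $h$ is positive and increasing. Thus $n_i\geq q_i\geq0$ when $u_i\leq0$, and $q_i\geq n_i$ when $u_i>0$. Lemma \ref{lem-sort}(a) with $r=0$ and $\psi=\xi$ then gives $\sum_i\xi_iq_i\geq0$. By \eqref{lin-compl},
\[
n_0\geq\dot s+\delta s\geq(\eps-1)\hb s+\delta\sum_i(s_i-\xi_il_i)>0 .
\]
The sum of the $n_k$ over $\{u_k\leq0\}$ is therefore positive, which contradicts Lemma \ref{lem-flow}.

\smallskip

\textbf{Step 2: if $\zeta>0$, then $\dot s<0$ and $\dot M<0$.} We have $\dot l_i<0$ when $u_i\geq0$, and $\dot l_i\leq n_i$ when $u_i<0$. Apply Lemma \ref{lem-sort}(b) with $q_i=\dot l_i$, $h=-\zeta\xi$ and $r=0$, first with $\psi=1$ and then with $\psi=\xi$. We obtain $\sum_i\dot l_i\leq0$ and $\sum_i\xi_i\dot l_i\leq0$, and the claim follows from \eqref{lin-compl}. This covers the case $\hb=0$, where $\zeta=u_0>0$.

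\smallskip

\textbf{Step 3: the case $\delta=0$.} If $\zeta>0$, then by Step 2 and \eqref{lin-compl} we have $n_k<0$ for every $k$ in the nonempty set $\{u_k>0\}$. This contradicts Lemma \ref{lem-flow}, so $\zeta\leq0$. Then $n_i>0$ whenever $u_i<0$, so all the $u_i$ are nonnegative. By \eqref{M-supply}, $\dot M\geq\alpha su_0>0$.

\end{document}
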